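\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathsf E}
\newcommand{\dd}{\mathrm d}
\newcommand{\cB}{\overline B}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Local sufficientness postulates for stationary Cox and determinantal feature allocation priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extended feature allocation models let the labels of the observed features inform prediction, and the known sufficientness postulates describe priors that ignore these labels. We ask whether a prior can use only the labels close to the place where a prediction is made. We consider Cox priors on $\R^d$ with feature probabilities independent of the labels, directed by a stationary, strictly positive random field with an exponential moment and a negative moment. Suppose that, for all large sample sizes, the intensity of new features at the centre of a window of radius $10R$ depends only on the features within distance $R$. We prove that the prior is then Poisson. If dependence on the total number of observed features is also allowed, in the windows of radii $5R$ and $10R$, the prior is mixed Poisson. Three examples limit further improvement: nontrivial local prediction is possible at any one prescribed sample size, under lattice invariance, and with a singular directing measure. Determinantal priors with independent marks and a real, continuous, strictly positive definite kernel are not local at any sample size. If the kernel is also stationary, the influence of one distant label can decay faster than exponentially at two sample sizes, but not at three.
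\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

In a feature allocation model, each observation displays a set of features, and a basic task is to predict those not yet seen. \citet{BCG} model the labels and the probabilities of the features jointly, as a point process. Their Theorem~4 gives two sufficientness postulates. Dependence of the law of the new features on the sample size $n$ alone characterizes Poisson priors. Dependence on $n$ and the number $K_n$ of observed features characterizes mixed Poisson and mixed binomial priors. These results build on \citet{Kal} and follow characterizations within narrower families by \citet{Bat} and \citet{CF}. To obtain predictions that use the labels, \citet{BCG} introduce Cox and determinantal priors, which they apply to embeddings of genomic variants and to locations of trees.

There is a natural intermediate requirement. A forester may accept that nearby trees help to predict a missing tree, and yet wish to disregard trees on the other side of the forest, or to use only their number. Such a rule could be elicited and computed one neighbourhood at a time. The postulates above do not say whether any prior produces it, since they forbid all dependence on labels. The question is also the natural test of how far these postulates can be weakened.

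The closest work we know concerns Markov point processes \citep{RK}. Under the priors considered here, the intensity of new features is proportional to the Papangelou conditional intensity of the observed labels. Local prediction therefore asks that the observed labels be Markov with a finite range, at every sample size. \citet{BLM} showed that Poisson cluster processes typically lack a finite range, and that random thinning can destroy Markov properties. On the other hand, the model of \citet{WR} provides Cox processes that do have a finite range; see \citet{HLM}. Characterizations of the Poisson process by thinning \citep{Fic,AF,Neh} assume that the retained and deleted points are independent, which again excludes local dependence.

\subsection{Our contributions}

Our main result concerns Cox priors directed by a stationary, strictly positive field, under the moment condition \eqref{eq:moments} and with feature probabilities independent of the labels. Within this class, the Poisson and mixed Poisson characterizations survive when the prediction is allowed to depend arbitrarily on all features within a fixed distance. It is enough to constrain the predictive mean, at one point, in bounded windows. As a consequence, the range of dependence of every non-Poisson prior in the class is at least one tenth of the radius of the window, outside a set of sample sizes of density zero.

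We assume no parametric form, mixing, isotropy or positive association. This generality is the source of the difficulty. An unseen feature can pass information between two locations, and a chain of unseen features can pass it arbitrarily far. But the prior may have interactions of every order and of both signs, so the contributions of these chains could cancel. We exclude cancellation by extending the postulate from observed labels to smooth tilts of the logarithm of the field. This turns the chains into convolutions, to which the Titchmarsh--Lions theorem on supports applies. The interaction potentials of \citet{RK} and the Ursell functions of statistical mechanics \citep{Rue} are used along the way.

We then show that three hypotheses cannot be dropped. One sample size does not suffice, invariance under an arbitrarily fine lattice does not suffice, and the directing measure cannot be allowed to be singular. The first example is a reinterpretation of the soft Widom--Rowlinson model, and the second uses Riesz products.

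Finally, for independently marked determinantal priors with a real, continuous, strictly positive definite kernel, an elementary argument excludes locality at every sample size. For stationary kernels we also show that the influence of a distant label is not superexponentially small, except at two sample sizes at most. The number two is optimal.

\subsection{Outline of the paper}

Section~\ref{sec:model} defines the models. Section~\ref{sec:postulates} states the main theorem, Section~\ref{sec:examples} gives the examples, and Section~\ref{sec:dpp} treats determinantal priors. A discussion follows. All proofs are in the supplementary material.

\section{Extended feature models in a window}\label{sec:model}

\subsection{Model definition}

Let $\Psi=\sum_j\delta_{(X_j,S_j)}$ be a point process on $\R^d\times(0,1)$. Given $\Psi$, observation $i$ displays the feature with label $X_j$ with probability $S_j$, independently over $i$ and $j$. We record only the labels in a bounded Borel window $W$. The sample is $\bm Z=(Z_1,\dots,Z_n)$, where $Z_i$ is the point process of labels in $W$ displayed by observation $i$. It contains $K_n$ distinct labels $\bm x^*$. The features that first appear in observation $n+1$ form a point process $Z'_{n+1}$. The \emph{predictive intensity} $I_n^W$ is defined by
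\[
\E\{Z'_{n+1}(A)\mid\bm Z\}=\int_A I^W_n(y)\,\dd y,\qquad A\subset W .
\]
We write $B_S$ for the open ball of radius $S$ about the origin, $\cB_S$ for its closure, and $\cB(a,S)=a+\cB_S$.

\subsection{Stationary Cox priors}

Let $\rho$ be a nonzero measure on $(0,1)$ with $\int s\,\rho(\dd s)<\infty$, and put
\begin{equation}\label{eq:phi}
\varphi_n=\int\{1-(1-s)^n\}\,\rho(\dd s).
\end{equation}
This sequence is strictly increasing, and $\varphi_n\le n\varphi_1$. Under a \emph{Cox prior}, $\Psi$ is conditionally Poisson with intensity $L(x)\,\dd x\,\rho(\dd s)$, given a random field $L$.

Given $L$, the marking theorem shows that $\bm x^*$ and $Z'_{n+1}$ are independent Poisson processes on $W$, with intensities $\varphi_nL$ and $(\varphi_{n+1}-\varphi_n)L$. The sets of observations that display the various features are i.i.d.\ marks, independent of $(L,\bm x^*)$. Hence
\begin{equation}\label{eq:coxpred}
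I^W_n(y)=(\varphi_{n+1}-\varphi_n)\,
\frac{\E\{L(y)e^{-\varphi_nT_W}\prod_\ell L(x^*_\ell)\}}{\E\{e^{-\varphi_nT_W}\prod_\ell L(x^*_\ell)\}},
\qquad T_W=\int_WL(x)\,\dd x ,
\end{equation}
where the expectations are over $L$ only. We always use this version of $I_n^W$.

Call $L$ \emph{regular} if it is jointly measurable, continuous in probability, strictly positive and stationary, and if for some $\eta>0$
\begin{equation}\label{eq:moments}
\E\{e^{\eta L(0)}+L(0)^{-\eta}\}<\infty .
\end{equation}
Condition \eqref{eq:moments} holds for fields bounded away from zero and infinity, and for squares of nondegenerate Gaussian fields. It also holds for the stationary analogue of the cluster prior of \citet[Section~5]{BCG}, with a fixed Gaussian kernel $\kappa$, gamma weights, and Lebesgue intensity for the centres. In that case
\[
-\log\E e^{-sL(0)}=\tau_0\int_{\R^d}\log\{1+s\kappa(x)/b_0\}\,\dd x ,
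\]
which is finite for small negative $s$ and grows faster than any multiple of $\log s$ as $s\to\infty$.

\section{Local sufficientness postulates}\label{sec:postulates}

\begin{definition}
Let $R>0$ and $\cB_R\subset W$. A prior is \emph{$R$-local} at sample size $n$ in $W$ if $I_n^W(0)$ is almost surely a function of the restriction of $\bm Z$ to $\cB_R$. It is \emph{$R$-local given $K_n$} if $I_n^W(0)$ is almost surely a function of this restriction and of $K_n$.
\end{definition}

The function may change with $n$ and $W$. It may use the positions and the frequencies of the nearby features in any way.

\begin{theorem}\label{thm:cox}
Consider a Cox prior with a regular field $L$. Let $R>0$, and let $\mathcal S$ be a set of sample sizes with $\sum_{n\in\mathcal S}1/\varphi_n=\infty$.
\begin{enumerate}
\item[(i)] The prior is $R$-local in $B_{10R}$ at every $n\in\mathcal S$ if and only if $L(0)$ is deterministic. In that case $\Psi$ is a Poisson process.
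\item[(ii)] The prior is $R$-local given $K_n$ in both $B_{5R}$ and $B_{10R}$ at every $n\in\mathcal S$ if and only if $L(x)=L(0)$ almost surely for each $x$. In that case $\Psi$ is a mixed Poisson process.
\end{enumerate}
\end{theorem}

The condition on $\mathcal S$ holds whenever $\sum_{n\in\mathcal S}1/n=\infty$. When $\rho$ is finite, it holds for every infinite $\mathcal S$. Taking $R=S/10$ in part (i) gives a lower bound on the range of dependence.

\begin{corollary}
Consider a Cox prior with a regular field such that $L(0)$ is not deterministic, and let $S>0$. The predictive intensity at the centre of the window $B_S$ depends on labels at distance greater than $S/10$, for all $n$ outside a set $\mathcal S$ with $\sum_{n\in\mathcal S}1/\varphi_n<\infty$.
\end{corollary}

This applies however short the range of dependence of $L$ itself may be.

\section{Priors with local predictions}\label{sec:examples}

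The following examples show where Theorem~\ref{thm:cox} stops. In each of them $R$ and $\rho$ are arbitrary, and the prior is not mixed Poisson. They are verified in Section~\ref{app:examples}.

\begin{example}[One sample size]\label{ex:one}
Fix $n_0$. There is a regular field $L\le1$ such that
\begin{equation}\label{eq:wr}
I^W_{n_0}(y)=(\varphi_{n_0+1}-\varphi_{n_0})
\exp\Big\{-\frac{\varphi_{n_0}}2\int_{\cB(y,R/2)}2^{-\#\{\ell\,:\,|x^*_\ell-z|\le R/2\}}\,\dd z\Big\}
\end{equation}
whenever $\cB(y,R)\subset W$. This prior is $R$-local at $n_0$, and each nearby label raises the prediction.
\end{example}

\begin{example}[Lattice invariance]\label{ex:lattice}
Let $D=\{v_1,\dots,v_m\}\subset\mathbb Z^d$, and let $h>0$ satisfy $h(\diam D+\sqrt d)\le R$. Let $(\epsilon_j)_{j\in\mathbb Z^d}$ be independent and uniform on $\{-1/2,1/2\}$. For $x\in i+[0,1)^d$ with $i\in\mathbb Z^d$, set
\[
L(hx)=\prod_{l=1}^m\{1+\epsilon_{i+v_l}\psi_l(x)\},\qquad
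\psi_l(x)=\prod_{q=1}^d\sin(2^{l+1}\pi x_q).
\]
This field is continuous and bounded away from zero and infinity, and its law is invariant under $h\mathbb Z^d$. For every $n$ and every $W\supset\cB(y,R)$, the intensity $I_n^W(y)$ depends only on the labels in $\cB(y,R)$. If $D$ contains $0$ and the coordinate vectors, any two adjacent cells share a variable $\epsilon_j$, so the example does not consist of independent blocks.
\end{example}

\begin{example}[A singular directing measure]\label{ex:singular}
Let $d\ge2$. Attach to each point of a homogeneous Poisson process a segment of length $R/2$ parallel to the first axis, and replace $L(x)\,\dd x$ by length measure on these segments. The directing measure is stationary and has no atoms. For every $n$ and every Borel set $A\subset W$, the mean $\E\{Z'_{n+1}(A)\mid\bm Z\}$ depends only on the labels within distance $R$ of $A$.
\end{example}

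\section{Determinantal priors}\label{sec:dpp}

As in \citet[Section~6]{BCG}, let the labels now form a determinantal point process with kernel $C$. We take the $S_j$ to be i.i.d.\ from a probability measure $\rho$ on $(0,1)$, independently of the labels. Then \eqref{eq:phi} gives $0<\varphi_n<1$. Assume that $C$ is real, continuous on $\R^d\times\R^d$ and strictly positive definite.

Let $C_W$ be the operator with kernel $C$ on $L^2(W)$, and let $J_n^W$ be the continuous kernel of $C_W(\mathrm{Id}-\varphi_nC_W)^{-1}$. Then
\begin{equation}\label{eq:dpppred}
I^W_n(y)=(\varphi_{n+1}-\varphi_n)\frac{\det J_n^W[\bm x^*,y]}{\det J_n^W[\bm x^*]},
\end{equation}
where $J[\bm x]$ is the matrix with entries $J(x_i,x_j)$. Up to a constant, this is the conditional intensity studied by \citet{GY}.

\begin{proposition}\label{prop:dpp}
Such a prior is not $R$-local given $K_n$ in $B_S$, for any $n\ge1$ and any $S>R>0$.
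\end{proposition}

The proof uses the graph of nonzero entries of the kernel, a device familiar for discrete determinantal processes \citep{SR}.

For stationary kernels we can say more. Let $C(x,y)=C(x-y)$ be real, with an integrable spectral density $0\le\widehat C\le1$ that is not almost everywhere zero. Define
\[
\iota_n(b)=\lim_{S\to\infty}\Big\{1-\frac{I_n^{B_S}(0)\text{ when }\bm x^*=(b)}{I_n^{B_S}(0)\text{ when }K_n=0}\Big\}.
\]
This is the relative change in the prediction at the origin caused by a single label at $b$. Call $n$ \emph{exceptional} if $\sup_be^{c|b|}\iota_n(b)<\infty$ for every $c>0$.

\begin{theorem}\label{thm:dpp}
For every such stationary kernel, the limit $\iota_n$ exists and at most two sample sizes are exceptional. Thus, for every other $n$, there is $c_n<\infty$ with
\[
\limsup_{|b|\to\infty}e^{c_n|b|}\iota_n(b)=\infty .
\]
Conversely, for any $\rho$, any two prescribed sample sizes are both exceptional for some such kernel.
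\end{theorem}

\section{Discussion}

Within the regular Cox class, a prior that uses the positions of the labels must use distant ones. A rule that discards distant labels at all sample sizes, or merely counts them, can therefore only approximate the prediction of such a prior. Example~\ref{ex:lattice} gives an exactly local alternative when a preferred grid is acceptable.

Theorem~\ref{thm:cox} concerns exact dependence. Unlike Theorem~\ref{thm:dpp}, it says nothing about the size of the distant influence, and we have not optimized the factor ten. We do not know whether a regular Cox prior that is not Poisson can be local at two sample sizes. The proof uses $\log L$, so it does not cover fields that vanish with positive probability. Priors with arbitrary dependence between labels and probabilities also remain open.

\clearpage
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
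\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\Large Supplementary material\end{center}

\section*{Organization of the supplementary material}

Section~\ref{app:tools} collects notation and two classical results. Section~\ref{app:cox} proves Theorem~\ref{thm:cox}, Section~\ref{app:examples} verifies the examples, and Section~\ref{app:dpp} proves the results on determinantal priors.

\section{Mathematical background}\label{app:tools}

\noindent\emph{Blaschke's condition} \citep[Chapter~15]{Rud}. If a bounded holomorphic function on $\{\operatorname{Re}t>0\}$ is not identically zero, its positive zeros $t_j$ satisfy $\sum_jt_j/(1+t_j^2)<\infty$.

\medskip\noindent\emph{The Titchmarsh--Lions theorem} \citep[Theorem~4.3.3]{Hor}. For a unit vector $e$ and a continuous function $f$ on $\R^d$ with compact support, put $H_e(f)=\sup\{v\cdot e:v\in\supp f\}$, with $H_e(0)=-\infty$. Then $H_e(f*g)=H_e(f)+H_e(g)$.

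\medskip
Let $L$ be regular and put $Y=\log L$. By stationarity and \eqref{eq:moments}, the maps $x\mapsto L(x)$ and $x\mapsto Y(x)$ are uniformly continuous in $p$-th mean for every finite $p$.

Call a finite signed measure $\nu$ with bounded support \emph{admissible} if its negative part has mass less than $\eta/2$, and write $Y(\nu)=\int Y\,\dd\nu$. We have $Y(\nu)\le\int Y_+\dd\nu_++\int Y_-\dd\nu_-$. By Jensen's inequality, the exponential of the first term has all moments, and that of the second has a second moment. Thus $e^{Y(\nu)}$ has a moment of order $3/2$. Let $\E_\nu$ denote expectation under the probability measure with density proportional to $e^{Y(\nu)}$. By H\"older's inequality, each $L(x)$ has an exponential moment under this measure.

We identify a tuple $\bm x=(x_1,\dots,x_k)$, with repetitions allowed, with the measure $\sum_i\delta_{x_i}$. For $t\ge0$ set
\[
\lambda_t^W(a\mid\nu)=\frac{\E_\nu\{L(a)e^{-tT_W}\}}{\E_\nu\{e^{-tT_W}\}} .
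\]
Then $I_n^W(a)=(\varphi_{n+1}-\varphi_n)\lambda^W_{\varphi_n}(a\mid\bm x^*)$. At $t=0$ the window plays no role, and we write $\lambda(a\mid\nu)$. By stationarity, $\lambda(a\mid\nu)$ is unchanged when $a$ and $\nu$ are translated together.

A function $F$ on a class of measures is \emph{$(a,\varrho)$-determined} if $F(\nu)=F(\nu')$ whenever $\nu$ and $\nu'$ agree on $\cB(a,\varrho)$ and have the same total mass.

\section{Proof of Theorem~\ref{thm:cox}}\label{app:cox}

The ``if'' statements follow at once from \eqref{eq:coxpred}. In Sections~\ref{app:extend}--\ref{app:support} we assume the locality condition in (ii) and prove that $L$ is constant in space. Part (i) is deduced in Section~\ref{app:parti}. Throughout, $Q=B_{5R}$ and $T=T_Q$.

\subsection{Extending the postulate}\label{app:extend}

\begin{lemma}\label{lem:allt}
For $W\in\{B_{5R},B_{10R}\}$ and every $t\ge0$, the function $\lambda_t^W(0\mid\cdot)$ is $(0,R)$-determined on tuples in $W$.
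\end{lemma}

\begin{proof}
First let $t=\varphi_n$ with $n\in\mathcal S$. Condition on the numbers of labels inside and outside $\cB_R$. The labels then have a strictly positive joint density, and their marks are independent of them. The postulate gives
\[
\lambda_t^W(0\mid\bm x,\bm b)=\lambda_t^W(0\mid\bm x,\bm b')
\]
for almost all $\bm x$ in $\cB_R$ and almost all $\bm b,\bm b'$ of equal length in $W\setminus\cB_R$. By continuity it holds for all of them.

Now fix the tuples and clear denominators. The difference of the two sides is bounded and holomorphic in $\operatorname{Re}t>0$, and it vanishes at the distinct points $\varphi_n$, $n\in\mathcal S$. Since $\varphi_n\ge\varphi_1>0$, the assumption on $\mathcal S$ gives $\sum_{n\in\mathcal S}\varphi_n/(1+\varphi_n^2)=\infty$. The difference therefore vanishes identically. It also vanishes at $t=0$, by continuity.
\end{proof}

The next lemma replaces observed labels by arbitrary admissible tilts.

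\begin{lemma}\label{lem:tilt}
Let $a\in Q$, $0<\varrho\le R$ and $t\ge0$. If $\lambda_t^Q(a\mid\cdot)$ is $(a,\varrho)$-determined on tuples in $Q$, then it is $(a,\varrho)$-determined on admissible measures on $Q$.
\end{lemma}

\begin{proof}
Let $L'$ be an independent copy of $L$, define $Y'$ and $T'$ accordingly, and put
\[
\Delta=\{L(a)-L'(a)\}e^{-t(T+T')}.
\]
The equality $\lambda_t^Q(a\mid\nu)=\lambda_t^Q(a\mid\nu')$ is equivalent to
\begin{equation}\label{eq:twocopy}
\E\{\Delta\,e^{Y(\nu)+Y'(\nu')}\}=0 .
\end{equation}
Let $O=Q\setminus\cB(a,\varrho)$. Call $(v,v')\in Q^2$ \emph{matched} if $v=v'$ or if both points lie in $O$. Take matched pairs $(v_i,v_i')$, $i\le k$, and set $P_i=L(v_i)L'(v_i')$. Applying the hypothesis to tuples with repetitions gives $\E(\Delta\prod_iP_i^{j_i})=0$ for all integers $j_i\ge0$.

Let $\sigma_1,\dots,\sigma_k$ be independent uniform signs, independent of the fields. All moments of the signed measure
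\[
A\longmapsto\E\big[\Delta\,\mathbf 1\{(\sigma_i\sqrt{P_i})_{i\le k}\in A\}\big]
\]
vanish. Its total variation has an exponential moment, because $2\sqrt{P_i}\le L(v_i)+L'(v_i')$. Its Fourier transform is therefore real analytic with zero Taylor series, so the measure is zero. By a monotone class argument, $\E(\Delta\mid\mathcal G)=0$, where $\mathcal G$ is the completed $\sigma$-field generated by $Y(v)+Y'(v')$ over all matched pairs.

Suppose that $\nu$ and $\nu'$ agree on $Q\setminus O$ and that $\nu(O)=\nu'(O)=m$. For any $v_0\in O$,
\begin{align*}
Y(\nu)+Y'(\nu')={}&\int_{Q\setminus O}(Y+Y')\,\dd\nu+\int_O\{Y(v)+Y'(v_0)\}\,\nu(\dd v)\\
&+\int_O\{Y(v_0)+Y'(v)\}\,\nu'(\dd v)-m\{Y(v_0)+Y'(v_0)\}.
\end{align*}
Each integral is a limit in mean of Riemann sums, so this variable is $\mathcal G$-measurable. The integrand in \eqref{eq:twocopy} is integrable by admissibility and independence. Hence \eqref{eq:twocopy} holds.
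\end{proof}

\subsection{Separating the total count}

For $a\in Q$ we have $Q-a\subset B_{10R}$. Lemma~\ref{lem:allt} at $t=0$, stationarity and Lemma~\ref{lem:tilt} therefore give
\begin{equation}\label{eq:det}
\lambda(a\mid\cdot)\text{ is $(a,R)$-determined on admissible measures on $Q$, for every }a\in Q.
\end{equation}
For $m>-\eta/2$ define $\gamma(m)=\lambda(0\mid m\delta_v)$, where $R<|v|<5R$. By \eqref{eq:det}, this does not depend on $v$. The function $\gamma$ is positive and real analytic. Put
\[
\lambda^\circ(a\mid\nu)=\lambda(a\mid\nu)/\gamma\big(\nu(\R^d)\big).
\]

\begin{lemma}\label{lem:count}
For $a\in Q$ and admissible $\nu$ on $Q$, the value $\lambda^\circ(a\mid\nu)$ depends only on the restriction of $\nu$ to $\cB(a,R)$.
\end{lemma}

\begin{proof}
Let $\nu_0$ be this restriction, and put $m=\nu_0(Q)$ and $s=\nu(Q)-m$. Choose $b\in Q$ with $|b-a|=3R$, and let $b'$ be the midpoint of $a$ and $b$. Collapsing part of a measure to a point does not increase its negative mass, so all measures below are admissible. By \eqref{eq:det} and the definition of $\lambda$,
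\begin{equation}\label{eq:swap}
\frac{\lambda(a\mid\nu)}{\lambda(a\mid\nu_0)}
=\frac{\lambda(a\mid\nu_0+s\delta_b)}{\lambda(a\mid\nu_0)}
=\frac{\E_{\nu_0+\delta_a}L(b)^s}{\E_{\nu_0}L(b)^s}.
\end{equation}
For admissible $\chi$ and an integer $j\ge1$, we have $\E_\chi L(b)^j=\prod_{i=0}^{j-1}\lambda(b\mid\chi+i\delta_b)$. These moments determine the law of $L(b)$ under the tilt $\chi$. By \eqref{eq:det}, among measures $\chi$ on $Q$ that vanish on $\cB(b,R)$, this law depends only on $\chi(Q)$.

We may thus replace $\nu_0$ by $m\delta_{b'}$ in the last member of \eqref{eq:swap}. Reading the last equality backwards, we find that the ratio equals
\[
\frac{\lambda(a\mid m\delta_{b'}+s\delta_b)}{\lambda(a\mid m\delta_{b'})}=\frac{\gamma(m+s)}{\gamma(m)} .
\]
This says that $\lambda^\circ(a\mid\nu)=\lambda^\circ(a\mid\nu_0)$.
\end{proof}

Let $c_k(m)=\prod_{i=0}^{k-1}\gamma(m+i)$. For admissible $\nu$ on $Q$ and $\bm x\in Q^k$, define
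\begin{equation}\label{eq:G}
G_\nu(\bm x)=\frac{\E_\nu\prod_{i=1}^kL(x_i)}{c_k(\nu(Q))}
=\prod_{i=1}^k\lambda^\circ(x_i\mid\nu+\delta_{x_1}+\dots+\delta_{x_{i-1}}),
\end{equation}
with $G_\nu(\emptyset)=1$. This function is positive, continuous and symmetric in $\bm x$. Introduce the translation invariant potentials
\[
\Phi(\bm x)=\sum_{I\subset\{1,\dots,k\}}(-1)^{k-|I|}\log G_0(\bm x_I).
\]
For a tuple $\bm w$ of length $l$, M\"obius inversion and the definition of $\Phi$ give
\begin{align}
\log\lambda^\circ(a\mid\bm w)&=\sum_{I\subset\{1,\dots,l\}}\Phi(a,\bm w_I),\label{eq:mob1}\\
\Phi(a,b,\bm w)&=\sum_{I\subset\{1,\dots,l\}}(-1)^{l-|I|}\log\frac{\lambda^\circ(a\mid\bm w_I,b)}{\lambda^\circ(a\mid\bm w_I)}.\label{eq:mob2}
\end{align}
Let $r$ be the supremum of the diameters of tuples in $Q$ on which $\Phi\ne0$, with $r=0$ if there are none. By \eqref{eq:mob2} and Lemma~\ref{lem:count}, $r\le R$.

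If $r=0$, then $G_0(a,b)=G_0(a)G_0(b)$ for distinct $a,b\in Q$. So $\E L(a)L(b)$ is constant off the diagonal of $Q^2$, and by continuity on all of $Q^2$. Hence $\E\{L(a)-L(b)\}^2=0$ on $Q^2$. Stationarity extends this to all $a,b\in\R^d$, which is the conclusion of (ii).

\emph{From now on we suppose that $r>0$ and derive a contradiction.} By \eqref{eq:mob1}, $\lambda(a\mid\cdot)$ is $(a,r)$-determined on tuples in $Q$. By Lemma~\ref{lem:tilt}, the same holds on admissible measures. We can therefore move all the mass outside $\cB(a,r)$ to a point of $Q$ at distance $3R$ from $a$, and then remove it by Lemma~\ref{lem:count}. This gives
\begin{equation}\label{eq:local}
\lambda^\circ(a\mid\nu)=\lambda^\circ\big(a\mid\nu|_{\cB(a,r)}\big)
\qquad\text{for $a\in Q$ and admissible $\nu$ on $Q$.}
\end{equation}
Define the influence kernel
\[
A_\nu(z,z')=\lambda^\circ(z\mid\nu+\delta_{z'})-\lambda^\circ(z\mid\nu)=\frac{G_\nu(z,z')}{G_\nu(z')}-G_\nu(z).
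\]
It vanishes when $|z-z'|>r$. Put $N=\lfloor R/r\rfloor+1\ge2$, so that
\begin{equation}\label{eq:N}
(N-1)r\le R<Nr\le2R .
\end{equation}

\subsection{Tilts that detect the range}

For $\xi_1,\dots,\xi_q\in\R^d$, $\theta\in\R^q$ and $z\in\R^d$, write
\[
\nu_\theta(\dd x)=\mathbf 1_Q(x)\sum_{l=1}^q\theta_le^{\xi_l\cdot x}\,\dd x,
\qquad \theta^z=(\theta_le^{\xi_l\cdot z})_{l\le q}.
\]
We abbreviate the subscript $\nu_\theta$ to $\theta$. For $k\le N+1$, the function $G_\theta(\bm x)$ extends holomorphically in $\theta$ to a polydisc about zero, where it is bounded uniformly in $\bm x\in Q^k$. On a smaller polydisc, $G_\theta(z)$ is also bounded away from zero, uniformly in $z\in Q$. Hence
\begin{equation}\label{eq:series}
A_\theta(0,v)=\sum_{\alpha\in\{0,1,\dots\}^q}\theta^\alpha a_\alpha(v),
\end{equation}
with absolute convergence, uniformly in $v$, for small $\theta$. The coefficients $a_\alpha$ are continuous and supported in $\cB_r$. We extend them by zero to $\R^d$.

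\begin{lemma}\label{lem:detect}
The vectors $\xi_1,\dots,\xi_q$ can be chosen so that $a_\alpha(u)\ne0$ for some $\alpha$ and some $u$ with $|u|>R/N$.
\end{lemma}

\begin{proof}
Since $r>R/N$, some tuple with $\Phi\ne0$ has diameter in $(R/N,r]$. Translate it so that the diameter is attained by $0$ and a point $u$. By \eqref{eq:mob2}, $A_{\bm w}(0,u)\ne0$ for some tuple $\bm w$ in $\cB_r$, possibly empty.

Spread each atom of $\bm w$ into a narrow continuous bump of mass one, and add a small positive constant on $Q$. By the Stone--Weierstrass theorem, the resulting density can be approximated uniformly by a positive function $\sum_lp_le^{\xi_l\cdot x}$. We obtain positive measures $\nu$ whose masses converge to that of $\bm w$ and for which $Y(\nu)\to Y(\bm w)$ in mean. By Jensen's inequality, the variables $e^{Y(\nu)}$ have uniformly bounded moments of each order. Thus $A_\nu(0,u)\to A_{\bm w}(0,u)$. We can therefore fix the $\xi_l$ and $p=(p_l)$ so that $\nu_p$ is positive and $A_p(0,u)\ne0$.

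The map $s\mapsto A_{sp}(0,u)$ is real analytic on $(-\varepsilon,\infty)$ for some $\varepsilon>0$, and it is nonzero at $s=1$. It cannot vanish on a neighbourhood of zero. By \eqref{eq:series}, some $a_\alpha(u)$ is nonzero.
\end{proof}

Fix these vectors. For small real $\theta$,
\begin{equation}\label{eq:cov}
G_\theta(z+x_1,\dots,z+x_k)=G_{\theta^z}(x_1,\dots,x_k),\qquad |z|<3R,\quad x_i\in\cB_R .
\end{equation}
Indeed, by \eqref{eq:G} and \eqref{eq:local}, the left side depends on $\nu_\theta$ only through its restriction to $\cB(z,2R)\subset Q$. Translation by $-z$ carries that restriction to the restriction of $\nu_{\theta^z}$ to $\cB_{2R}$.

\subsection{Chains of unseen features}

With $z_0=0$ and $z_N=b$, let
\[
A_\theta^N(b)=\int_{Q^{N-1}}\prod_{i=1}^NA_\theta(z_{i-1},z_i)\,\dd z_1\cdots\dd z_{N-1}.
\]
By \eqref{eq:N}, this vanishes for $|b|>2R$. We extend it by zero outside $Q$.

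\begin{lemma}\label{lem:chain}
For all small real $\theta$, we have $A_\theta^N(b)=0$ whenever $|b|>R$.
\end{lemma}

\begin{proof}
\emph{Step 1: Ursell functions.} Define $U_\theta$ recursively on nonempty tuples by
\[
G_\theta(\bm x)=\sum_\pi\prod_{I\in\pi}U_\theta(\bm x_I),
\]
where $\pi$ ranges over the partitions of the index set. Join two indices when their points are at distance at most $r$. By \eqref{eq:G} and \eqref{eq:local}, $G_\theta$ factorizes over the components of this graph, and the same is true for every subtuple. By induction on the length, $U_\theta(\bm x)=0$ when the graph is disconnected.

Suppose that the graph of $(z_0,\dots,z_N)$ is exactly the path in that order. Put $h_i=A_\theta(z_{i-1},z_i)/G_\theta(z_{i-1})$. Again by \eqref{eq:G} and \eqref{eq:local}, every subtuple satisfies
\[
G_\theta(\bm z_I)=\prod_{i\in I}G_\theta(z_i)\prod_{i:\,\{i-1,i\}\subset I}(1+h_i).
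\]
Expanding the second product gives a sum over partitions of $I$ into blocks of consecutive integers. Uniqueness of the Ursell functions then yields
\begin{equation}\label{eq:path}
U_\theta(z_0,\dots,z_N)=\prod_{i=0}^NG_\theta(z_i)\prod_{i=1}^Nh_i=G_\theta(z_N)\prod_{i=1}^NA_\theta(z_{i-1},z_i).
\end{equation}

\emph{Step 2: generating series.} Consider the formal power series in $s$
\[
\mathsf g(\bm x)=\sum_{j\ge0}\frac{s^j}{j!}\int_{Q^j}G_\theta(\bm x,\bm z)\,\dd\bm z,\qquad
\mathsf u(\bm x)=\sum_{j\ge0}\frac{s^j}{j!}\int_{Q^j}U_\theta(\bm x,\bm z)\,\dd\bm z .
\]
Sorting partitions by the blocks that contain $0$ and $b$ gives
\begin{equation}\label{eq:gu}
\mathsf g(b)=\mathsf g(\emptyset)\mathsf u(b),\qquad
\mathsf g(0,b)=\mathsf g(\emptyset)\{\mathsf u(0)\mathsf u(b)+\mathsf u(0,b)\}.
\end{equation}
Let $b\in Q$ with $|b|>R$. By \eqref{eq:N}, any path from $0$ to $b$ in the graph has at least $N$ edges. The terms of $\mathsf u(0,b)$ with $j<N-1$ therefore vanish. If $j=N-1$ and the graph is connected, a shortest path from $0$ to $b$ uses every vertex and has no chords, so it is the whole graph. Its interior vertices can be ordered in $(N-1)!$ ways. By \eqref{eq:path},
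\begin{equation}\label{eq:lead}
\mathsf u(0,b)=s^{N-1}G_\theta(b)A_\theta^N(b)+O(s^N).
\end{equation}

\emph{Step 3: the postulate for $t>0$.} By Lemmas~\ref{lem:allt} and~\ref{lem:tilt}, the function $\ell(t)=\lambda_t^Q(0\mid\nu_\theta+\delta_b)$ does not depend on $b\in Q\setminus\cB_R$. It is smooth on $[0,\infty)$, and
\begin{equation}\label{eq:post}
\E_\theta\{L(0)L(b)e^{-tT}\}=\ell(t)\,\E_\theta\{L(b)e^{-tT}\}.
\end{equation}
Put $m=\nu_\theta(Q)$. By \eqref{eq:G}, the coefficient of $s^j$ in the Taylor series of $\E_\theta\{e^{sT}\prod_{i=1}^kL(x_i)\}$ equals $c_{k+j}(m)$ times that of $\mathsf g(\bm x)$.

Let $u_j(b)$ be the coefficient of $s^j$ in $\mathsf u(b)$. Compare the coefficients of order $N-1$ in \eqref{eq:post}, using \eqref{eq:gu} and \eqref{eq:lead}. Apart from the term coming from \eqref{eq:lead}, every term is linear in $u_0(b),\dots,u_{N-1}(b)$. Thus
\begin{equation}\label{eq:lin}
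c_{N+1}(m)\,G_\theta(b)A_\theta^N(b)=\sum_{j=0}^{N-1}\beta_ju_j(b),\qquad b\in Q\setminus\cB_R,
\end{equation}
where the numbers $\beta_j$ depend on $\theta$ but not on $b$.

For $j\le N-1$, connectedness confines the integration variables in $u_j(b)$ to $\cB(b,R)$. By \eqref{eq:cov},
\[
u_j(b)=\frac1{j!}\int_{(\cB_R)^j}U_{\theta^b}(0,\bm x)\,\dd\bm x,\qquad |b|<3R .
\]
For small $\theta$, the right side of \eqref{eq:lin} is therefore a real analytic function of $b$ on the whole ball $B_{3R}$. It vanishes for $2R<|b|<3R$, because the left side does. Hence it vanishes on $B_{3R}$, and the lemma follows from \eqref{eq:lin}.
\end{proof}

\subsection{The chains cannot cancel}\label{app:support}

Write $\xi(\alpha)=\sum_l\alpha_l\xi_l$. By \eqref{eq:series} and \eqref{eq:cov},
\[
A_\theta(z,z+v)=\sum_\alpha\theta^\alpha e^{\xi(\alpha)\cdot z}a_\alpha(v),\qquad |z|\le R .
\]
Only points with $|z_0|,\dots,|z_{N-1}|\le R$ contribute to $A_\theta^N$. Substitute this expansion and change variables to $v_i=z_i-z_{i-1}$. We obtain
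\begin{equation}\label{eq:conv}
A_\theta^N=\sum_{\alpha^1,\dots,\alpha^N}\theta^{\alpha^1+\dots+\alpha^N}F_{\alpha^1,\dots,\alpha^N},
\end{equation}
where $F_{\alpha^1,\dots,\alpha^N}$ is the convolution of the $N$ functions
\[
v\longmapsto e^{\xi(\alpha^{i+1}+\dots+\alpha^N)\cdot v}\,a_{\alpha^i}(v),\qquad i=1,\dots,N.
\]
Take $u$ from Lemma~\ref{lem:detect}, and put $e=u/|u|$ and $r_\alpha=H_e(a_\alpha)\le r$. Exponential factors do not change supports, so the Titchmarsh--Lions theorem gives
\[
H_e(F_{\alpha^1,\dots,\alpha^N})=r_{\alpha^1}+\dots+r_{\alpha^N}.
\]

Some $r_\alpha$ exceeds $R/N$. Choose $\delta>0$ so small that $r_\alpha-\delta|\alpha|>R/N$ for this $\alpha$, where $|\alpha|=\sum_l\alpha_l$. The function $\alpha\mapsto r_\alpha-\delta|\alpha|$ attains its maximum on a finite nonempty set. Let $\alpha^*$ be the lexicographically largest element of that set. Then $Nr_{\alpha^*}>R$.

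Suppose that $\alpha^1+\dots+\alpha^N=N\alpha^*$ and that the $\alpha^i$ are not all equal to $\alpha^*$. They cannot all be maximizers, since their sum would then be lexicographically smaller than $N\alpha^*$. As $\sum_i|\alpha^i|=N|\alpha^*|$, it follows that $\sum_ir_{\alpha^i}<Nr_{\alpha^*}$.

The coefficient of $\theta^{N\alpha^*}$ in \eqref{eq:conv} is thus a finite sum in which exactly one term has $H_e=Nr_{\alpha^*}$, while every other term has a smaller value. The support of this coefficient therefore contains a point $b$ with $b\cdot e=Nr_{\alpha^*}>R$. By Lemma~\ref{lem:chain}, however, every coefficient vanishes outside $\cB_R$. This contradiction shows that $r=0$ and proves (ii).

\subsection{Proof of part (i)}\label{app:parti}

Up to a constant, $I_n^W(0)$ is the conditional mean of $L(0)$ given the sample in $W$. By the tower property, $R$-locality in $B_{10R}$ implies $R$-locality in $B_{5R}$. Part (ii) then gives $L(x)=\Gamma$ almost surely for each $x$, where $\Gamma=L(0)$.

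Take $n\in\mathcal S$ and $W=B_{10R}$. The empty sample and the samples with one label, lying outside $\cB_R$, are both events of positive probability, and they must give the same prediction. By \eqref{eq:coxpred}, $\Gamma$ has variance zero under the law tilted by $e^{-\varphi_n|W|\Gamma}$. Hence $\Gamma$ is deterministic. \qed

\section{Details of Section~\ref{sec:examples}}\label{app:examples}

\noindent\emph{Details of Example~\ref{ex:one}.}
Put $\varphi=\varphi_{n_0}$. Consider the two-type continuum Potts model with activity $\varphi$ for each type, a Boltzmann factor $1/2$ for each pair of unlike points at distance at most $R/2$, and no other interaction. This model has a stationary Gibbs measure; see \citet{GH}. Let $(\zeta,\zeta')$ have this law. By the Gibbs equations, given $\zeta$ the process $\zeta'$ is Poisson with intensity $\varphi\,2^{-\zeta(\cB(x,R/2))}$, and the same holds with the types exchanged.

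Set $L(x)=2^{-\zeta(\cB(x,R/2))}$. Conditionally on $\zeta'$, the process $\zeta$ is Poisson with a positive intensity bounded by $\varphi$. Hence $L$ is continuous in probability, is not constant in space, and satisfies $\E L(0)^{-1}<\infty$. In particular it is regular.

At sample size $n_0$, the pair $(L,\bm x^*)$ has the law of $(L,\zeta'|_W)$. Since $\E2^{-M}=e^{-\E M/2}$ for a Poisson variable $M$,
\[
\E\{L(y)\mid\zeta'\}=\exp\Big\{-\frac\varphi2\int_{\cB(y,R/2)}2^{-\zeta'(\cB(z,R/2))}\,\dd z\Big\}.
\]
This depends only on the points of $\zeta'$ in $\cB(y,R)$. The tower property gives \eqref{eq:wr}.

\medskip\noindent\emph{Details of Example~\ref{ex:lattice}.}
A nonempty signed sum of distinct powers of two is nonzero. Every nonempty product of distinct $\psi_l$ therefore integrates to zero over a unit cell, and $L$ has integral $h^d$ over each cell of $h\mathbb Z^d$.

If $W$ is a finite union of cells, $T_W$ is deterministic. The likelihood is then proportional to $\prod_\ell L(x^*_\ell)$, which factorizes over the $\epsilon_j$. These variables are thus independent a posteriori, and the law of $\epsilon_j$ depends only on the labels in the cells indexed by $j-D$. For $y$ in cell $i$,
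\[
\E\{L(y)\mid\bm Z\}=\prod_{l=1}^m\big\{1+\psi_l(y/h)\,\E(\epsilon_{i+v_l}\mid\bm Z)\big\}.
\]
This involves only the cells indexed by $i+D-D$, which lie in $\cB(y,R)$. For a general window containing $\cB(y,R)$, enclose it in a finite union of cells and use the tower property.

\medskip\noindent\emph{Details of Example~\ref{ex:singular}.}
Almost surely, distinct segments lie on distinct lines. The sample therefore reveals which labels belong to the same segment. Mark each segment with its observed features. By the marking theorem, the segments without observed features form a Poisson process independent of the sample. The others are conditionally independent, each with a law that depends only on its own labels.

The predictive mean of $A$ is thus a constant plus one term for each observed segment. Such a term vanishes unless the labels of the segment are within distance $R/2$ of $A$. A segment with a label that close to $A$ has all its labels within distance $R$ of $A$. All nonzero terms can therefore be identified and computed from the labels within distance $R$ of $A$.

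\section{Proofs of Section~\ref{sec:dpp}}\label{app:dpp}

\noindent\emph{Derivation of \eqref{eq:dpppred}.}
The observed labels are an independent thinning of all labels in $W$, with retention probability $\varphi_n$. They are determinantal with kernel $\varphi_nC$, so their Janossy densities are proportional to $\varphi_n^k\det J_n^W[\bm x]$; see \citet{GY}. For nonnegative $f$, changing the status of one label gives
\[
\E\sum_{y\in Z'_{n+1}}f(y,\bm x^*)=\frac{\varphi_{n+1}-\varphi_n}{\varphi_n}\,\E\sum_{y\in\bm x^*}f(y,\bm x^*\setminus y).
\]
Writing the right side with Janossy densities yields \eqref{eq:dpppred}. The continuous kernel is
\begin{equation}\label{eq:J}
J_n^W(y,z)=C(y,z)+\varphi_n\big\langle C(\cdot,y),(\mathrm{Id}-\varphi_nC_W)^{-1}C(\cdot,z)\big\rangle_{L^2(W)} .
\end{equation}
The second term is positive semidefinite, so $J_n^W$ is strictly positive definite.

\begin{proof}[Proof of Proposition~\ref{prop:dpp}]
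Let $W=B_S$ and $J=J_n^W$. Write $J(y,z)=\langle v_y,v_z\rangle$, where the $v_y$ are linearly independent vectors in a real Hilbert space and depend continuously on $y$. At $y=0$, the ratio of determinants in \eqref{eq:dpppred} is the squared distance $D(\bm x)$ from $v_0$ to the span of the $v_{x_i}$. Suppose that the prior is $R$-local given $K_n$. By positivity of the Janossy densities and continuity, $D$ is $(0,R)$-determined on tuples of distinct points.

Fix such a tuple $\bm x$. For $b\notin\bm x$, let $e_b$ be the normalized component of $v_b$ orthogonal to the $v_{x_i}$. Then $D(\bm x)-D(\bm x,b)=\langle v_0,e_b\rangle^2$ takes the same value at all $b\in W\setminus\cB_R$ not in $\bm x$. On a small ball of such points, $\langle v_0,e_b\rangle$ is a constant $\beta$, by continuity. For distinct $b,b'$ in this ball,
\[
D(\bm x)-D(\bm x,b,b')=\frac{2\beta^2}{1+\langle e_b,e_{b'}\rangle}
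\]
must also be constant. If $\beta\ne0$, this expression exceeds $\beta^2$ and tends to $\beta^2$ as $b'\to b$, which is impossible. Thus $\langle v_0,e_b\rangle=0$ for every $\bm x$ and every $b\in W\setminus\cB_R$ not in $\bm x$.

Join $y,z\in W$ when $J(y,z)\ne0$. Each point is joined to all points in a neighbourhood, so this graph is connected. Fix $b\in W\setminus\cB_R$, take a shortest path $0=z_0,\dots,z_N=b$, and let $\bm x=(z_1,\dots,z_{N-1})$. The matrix $(J(z_{i-1},z_j))_{i,j=1}^N$ is triangular with nonzero diagonal. By the Schur complement formula, its determinant is a multiple of $\langle v_0,e_b\rangle$, and hence is zero. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dpp}]
For $0<p<1$, let $J_p$ be the continuous function with Fourier transform $\widehat J_p=\widehat C/(1-p\widehat C)$. As $W=B_S$ increases to $\R^d$, the operators $C_W$ converge strongly to convolution with $C$, and their norms are at most one. Since $C\in L^2(\R^d)$, the Neumann series in \eqref{eq:J} shows that $J_n^W(y,z)\to J_{\varphi_n}(y-z)$. By \eqref{eq:dpppred},
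\[
\iota_n(b)=J_{\varphi_n}(b)^2/J_{\varphi_n}(0)^2 .
\]
If $n$ is exceptional, $\widehat J_{\varphi_n}$ therefore agrees almost everywhere with an entire function on $\mathbb C^d$.

For $p,p'\in(0,1)$, direct calculation gives
\begin{equation}\label{eq:res}
\{1-(p'-p)\widehat J_p\}\{1+(p'-p)\widehat J_{p'}\}=1 .
\end{equation}
Suppose that three sample sizes are exceptional, with corresponding values $p_1,p_2,p_3$ of $\varphi_n$. For these values, \eqref{eq:res} extends to $\mathbb C^d$. The entire function $\widehat J_{p_1}$ then omits the two distinct values $1/(p_2-p_1)$ and $1/(p_3-p_1)$. By Picard's little theorem on each complex line, it is constant. Being integrable on $\R^d$, it is zero. This contradicts the assumption on $\widehat C$.

Conversely, let $p<p'$ be the values of $\varphi_n$ at two prescribed sample sizes. Put $\varepsilon=(p'-p)/2$ and $g(\omega)=\varepsilon e^{-|\omega|^2}$, and define
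\[
\widehat J_p=\frac{1-e^{-g}}{p'-p},\qquad \widehat C=\frac{\widehat J_p}{1+p\widehat J_p}.
\]
Then $\widehat C$ is even and integrable, and $0<\widehat C\le1/2$, so it is a valid spectral density. By \eqref{eq:res}, $\widehat J_{p'}=(e^g-1)/(p'-p)$. Expanding the exponentials and inverting term by term shows that $|J_p(b)|$ and $|J_{p'}(b)|$ are at most a constant times
\[
\sum_{j\ge1}\frac{\varepsilon^j}{j!}e^{-|b|^2/(4j)}\le e^{-c|b|}\sum_{j\ge1}\frac{\varepsilon^je^{c^2j}}{j!}.
\]
The last series is finite for every $c>0$, so both sample sizes are exceptional.
\end{proof}

\end{document}
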